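# The Exact Information Advantage Needed to Detect Man-in-the-Middle Attacks from a Learned Q-Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free agent can look for a man-in-the-middle (MITM) attack by checking its feedback against its learned Q-function. A Q-function, however, does not record its own accuracy. We ask whether an adversary can exploit this by passing off its modeling error as the agent's learning error, and we show that it can. For an agent that keeps only an efficiently learned Q-table, we find the exact limiting detection probability, optimized over all detectors and all attacks, as a function of the ratio $\rho$ of the agent's learning time to the adversary's. Up to an explicit threshold $\rho^*$, no detector does better than raising alarms at random. The optimal attack displays a deliberately wrong model with nearly the right Q-function. The threshold is positive for almost every Markov decision process with at least six states, and it grows linearly with the number of states for a controlled random walk. Keeping two half-trained tables in place of one removes it.

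## I. Introduction

In a MITM attack on a cyber-physical system, an adversary takes over the plant and sends the controller fabricated feedback. In a *learning-based* attack, the adversary must first estimate the dynamics, and its estimation error makes detection possible. This tradeoff has been studied for linear plants known to the controller [3], [4]. Stealthy attacks on the control channel of a known Markov decision process (MDP) are studied in [5], [6].

Rani and Franceschetti [1], [2] consider an agent that holds only a learned Q-function. Their Bellman Deviation Detection (BDD) algorithm succeeds under an "information advantage" condition. In [1] they derive a required learning time $t_a=\Theta(t_b(1+\gamma)^2/(1-\gamma)^3)$, where $t_b$ is the adversary's learning time. They also propose the empirical transition matrix as the adversary's best model, since it minimizes the mean-square value drift.

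An adversary does not need the drift to be small, provided that it is plausible. Whether a Bellman deviation is suspicious depends on the accuracy of the agent's table, which depends on how noisy the plant is. The agent's evidence about that noise comes from the feedback, which the adversary controls. The adversary can therefore display a noisier plant with the same values, on which honest learning would have been less accurate. We determine exactly how much this gains.

The closest work outside control is that of Mor et al. [7]. They solve an authentication game in which both players hold samples, with a closed form for Gaussian sources of known covariance. There the defender knows its own accuracy, so the present effect does not arise. In sample amplification [8], the verifier knows the distribution exactly. We borrow value equivalence from model-based planning [9], the addition of noise to match covariances from the comparison of normal experiments [11], and the use of a $t$-statistic on a few independent estimates from [12].

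### A. Contributions

1. **Exact Detection Probability.** We give an attack and a detector whose limiting performances coincide for generic MDPs. This yields an information advantage condition $\rho>\rho^*$ that applies to all detectors based on the table.
2. **Size of the Threshold.** We prove that $\rho^*>0$ for almost every MDP with $N\ge6$ states. For the random walk of [1], extended to $N$ states, $\rho^*=\Theta(N)$.
3. **Cost of High Confidence.** The miss probability decays as $\rho^{-MN^*/2}$, where $M$ is the number of actions and $N^*$ is the smallest number of states on which the values can be reproduced. If rewards do not depend on the next state, then generically $N^*=2$.
4. **A Countermeasure.** Two independently trained tables give nontrivial detection for every $\rho>0$.

## II. Mathematical Preliminaries and Notation

The MDP has $N$ states $\mathcal X$, $M$ actions $\mathcal U$, and discount factor $\gamma\in(0,1)$. A transition from the pair $e=(x,u)$ to the state $y$ earns $r_e(y)$ plus independent $\mathcal N(0,s^2)$ noise, with $s>0$. The temporal difference (TD) error of a table $q'$ is

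$$f_e^{q'}(y)=r_e(y)+\gamma\max_u q'(y,u)-q'(e).$$

A *model on* a nonempty set $S\subseteq\mathcal X$ is a matrix $K$ whose rows $k_e$, $e\in S\times\mathcal U$, are probability vectors on $S$. Its optimal Q-function $Q(K)$ is the unique table $q'$ with $k_ef_e^{q'}=0$ for all $e$. It is continuous in $K$.

Let $\Pi$ be the matrix that selects the greedy entry of $Q(K)$ in each state, with ties broken in a fixed order. Call $K$ *regular* if there are no ties. Squaring vectors entrywise, define

$$\sigma_e^2(K)=k_e\big(f_e^{Q(K)}\big)^2,\qquad G(K)=I-\gamma K\Pi,\qquad D(K)=\operatorname{diag}\big(s^2+\sigma_e^2(K)\big),$$

$$\Sigma(K)=G^{-1}DG^{-T},\qquad \Gamma(K)=G^{-1}\operatorname{diag}(\sigma_e^2)\,G^{-T}.$$

We have $\|G\|_\infty\le2$ and $\|G^{-1}\|_\infty\le(1-\gamma)^{-1}$. Hence the eigenvalues of $\Sigma(K)$ are bounded away from $0$ and $\infty$ uniformly in $K$. If $K$ and $K'$ have the same greedy policy, subtracting their Bellman equations gives

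$$Q(K')-Q(K)=G(K')^{-1}\big((k'_e-k_e)f_e^{Q(K)}\big)_e. \tag{1}$$

A subscript $S$ restricts a table or covariance matrix to $S\times\mathcal U$. We write $A_+$ for the positive part of a symmetric matrix, $\preceq$ for the semidefinite order, and TV for total variation. All proofs are in the appendices.

## III. Problem Statement

**Learning.** The agent and the adversary independently observe $t_a$ and $t_b$ independent transitions from each pair of the true plant $P$. The quantities $r,\gamma,s$ are public. The agent then keeps only a table $\hat Q$. We assume the following of its learner.

- **(L1)** If $S$ is closed under $P$, the law of $\hat Q_S$ depends only on the restriction $K$ of $P$ to $S$. Let $\mathcal L_{t_a}(K)$ be the law of $\sqrt{t_a}(\hat Q_S-Q(K))$.
- **(L2)** The laws $\mathcal L_t(K)$ are tight, uniformly in $t$ and $K$.
- **(L3)** If $K_t\to K$ and $K$ is regular, then $\mathcal L_t(K_t)\to\mathcal N(0,\Sigma(K))$ in TV.

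Here $\Sigma$ is the efficient covariance for learning from noisy rewards, and it is the covariance of averaged Q-learning [10]. Convergence in TV prevents the learner from hiding its data in the trailing digits of $\hat Q$.

**Lemma 1.** *The fixed point of the empirical Bellman operator, which is the limit of Q-learning with replay of the training data, satisfies (L1)–(L3).*

**Attack.** As in [1], the adversary collects no further data once the attack starts. It displays states, including the first, by any randomized causal rule. Rewards are generated from the displayed transitions.

**Detection.** A *detector* knows $\hat Q$, chooses actions arbitrarily, and may observe the entire infinite trajectory. This idealizes the long detection phase of [1]. It has *level* $\alpha\in(0,1)$ if its false alarm probability is at most $\alpha$ for every transition matrix and initial state. BDD with an a priori error bound uses only this information. Error bars computed from the training data are extra information, to which we return in Section V-C.

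**Asymptotics.** Fix a regular nominal plant $P_0$, with rows $p_e$ and all $\sigma_e^2(P_0)>0$. An adversary that is told $P$ cannot be detected, so we average detection probabilities over $P$. Specifically, $P$ is uniform on the Euclidean ball of radius $h$ about $P_0$, among transition matrices with the same support. We let

$$t_b\to\infty,\qquad t_a/t_b\to\rho\in(0,\infty),\qquad h\to0,\qquad h\sqrt{t_b}\to\infty .$$

The last condition makes knowledge of $P_0$ much coarser than either player's data. Write

$$q=Q(P_0),\quad v(x)=\max_u q(x,u),\quad f_e=f_e^q,$$

$$\Sigma_0=\Sigma(P_0),\quad\Gamma_0=\Gamma(P_0),\quad\Omega=\Sigma_0+\rho\Gamma_0 .$$

Thus $\Omega/t_a$ is the asymptotic covariance of the difference between the two players' estimates of $Q(P)$. Call the MDP *generic* if, in addition, $f_e(y)\neq0$ for all $e$ and $y$.

**Problem Statement:** Find the largest limiting detection probability that a level-$\alpha$ detector can guarantee against all attacks, and decide when it exceeds $\alpha$.

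## IV. Optimal Attack and Detection Based on "Decoys"

### A. Algorithmic Description

**Definition 1 (Decoy).** A *decoy* is a model $K$ on some $S\subseteq\mathcal X$ with $Q(K)=q_S$. Equivalently, $k_ef_e=0$ for all $e\in S\times\mathcal U$. It is *strict* if each of these $f_e$ takes both signs on $S$.

The set $\mathcal D$ of decoys is a finite union of polytopes and contains $P_0$. All decoys are regular. In a generic MDP they are all strict.

A strict decoy can be adjusted to match any table $q'$ near $q_S$. For each row, fix $y^+,y^-\in S$ with $f_e(y^+)>0>f_e(y^-)$. Put $m=k_ef_e^{q'}$, and let $y=y^-$ if $m\ge0$ and $y=y^+$ otherwise. Replace $k_e$ by

$$(1-\omega)k_e+\omega\,\delta_y,\qquad \omega=\frac{m}{m-f_e^{q'}(y)} .$$

The resulting model $K[q']$ has Q-function $q'$ and tends to $K$ as $q'\to q_S$. Outside a fixed small neighborhood of $q_S$, set $K[q']=K$.

**Definition 2 (Detectability).** For a model $K$ on $S$, let $\lambda_1,\dots,\lambda_{M|S|}$ be the eigenvalues of

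$$\Lambda(K)=\Sigma(K)^{-1/2}\,\Omega_S\,\Sigma(K)^{-1/2}.$$

Let $\beta(K)$ be the power of the most powerful level-$\alpha$ test of $\mathcal N(0,I)$ against $\mathcal N(0,\operatorname{diag}(\max\{\lambda_i,1\}))$. Set

$$\beta^*(\rho)=\min_{K\in\mathcal D}\beta(K).$$

If all $\lambda_i\le1$, then $\beta(K)=\alpha$. Otherwise, with independent standard normal $g_i$, the Neyman–Pearson lemma gives

$$\beta(K)=\Pr\Big[\sum_i(\lambda_i-1)_+\,g_i^2>c\Big]>\alpha,\quad\text{where}\quad \Pr\Big[\sum_i(1-\lambda_i^{-1})_+\,g_i^2>c\Big]=\alpha. \tag{2}$$

**Algorithm 1: Decoy Attack** (input: a strict decoy $K$ on $S$, and $\eta>0$)

1. Compute the empirical transition matrix $\hat P$ and $B=Q(\hat P)$.
2. Draw $\zeta\sim\mathcal N(0,\Xi)$, where $\Xi=\Sigma(K)^{1/2}[(I-\Lambda(K))_++\eta I]\Sigma(K)^{1/2}$.
3. Set $\tilde q=B_S+\zeta/\sqrt{t_a}$.
4. Starting from a fixed state of $S$, answer the agent's actions by simulating $K[\tilde q]$.

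The noise $\zeta$ keeps the deviations from being implausibly small in any direction.

**Algorithm 2: Weighted Deviation Test** (input: weight matrices $A(\cdot)$)

1. Play independent uniformly random actions. Let $S$ be the set of states seen infinitely often.
2. Declare a breach unless every pair in $S\times\mathcal U$ occurs infinitely often and the transition frequencies from these pairs converge. Call their limit $K$.
3. Set $Z=\sqrt{t_a}(\hat Q_S-Q(K))$.
4. Declare a breach if $Z^TA(K)Z$ exceeds its $(1-\alpha)$-quantile under $\mathcal L_{t_a}(K)$.

**Remark 1.** When $\hat Q_S$ and $Q(K)$ have the same greedy policy, the Bellman deviation means of [1] converge to $\bar d=G(K)(\hat Q_S-Q(K))$. For $A=\Sigma^{-1}$, the statistic is then $t_a\sum_e\bar d_e^{\,2}/(s^2+\sigma_e^2(K))$.

### B. Optimality of the Algorithms

We first bound the performance of every detector.

**Theorem 1.** *Let $K$ be a strict decoy. Against Algorithm 1, with $\eta\to0$ slowly enough, every level-$\alpha$ detector has detection probability at most $\beta(K)+o(1)$.*

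The next theorem shows that no other kind of attack is better, including attacks that are not Markov.

**Theorem 2.** *There are level-$\alpha$ detectors whose detection probability is at least $\beta^*(\rho)-o(1)$, uniformly over all attacks.*

The weights used in Theorem 2 depend on $P_0$ and $\rho$, although the false alarm guarantee holds for every plant. Together, the two theorems give the information advantage condition. Define

$$\rho^*=\max\big\{\rho\ge0:\ (\Sigma_0+\rho\Gamma_0)_S\preceq\Sigma(K)\ \text{ for some decoy }K\text{ on some }S\big\}. \tag{3}$$

The maximum exists because $\mathcal D$ is compact, $P_0\in\mathcal D$, and $\Gamma_0\succ0$.

**Corollary 1.** *In a generic MDP, the best guaranteed detection probability converges to $\beta^*(\rho)$. This limit exceeds $\alpha$ if and only if $\rho>\rho^*$.*

For fixed $S$, both $G(K)$ and $D(K)$ are affine on the decoys. The constraint in (3) reads $G(K)\Omega_SG(K)^T\preceq D(K)$. For fixed $\rho$, a Schur complement turns it into a linear matrix inequality in $K$.

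Corollary 1 also shows that displaying $\hat P$ need not be the best attack. Since $\Omega\succ\Sigma_0$, the test in Remark 1 detects that attack with limiting probability above $\alpha$ for every $\rho>0$.

## V. Cost-Tradeoff Analysis

### A. The Threshold Is Almost Always Positive

Raising the TD variances also changes $G$, so it is not evident that a decoy can enlarge $\Sigma$ in all directions at once. In a generic two-state MDP, the only decoy is $P_0$ and $\rho^*=0$. Larger MDPs behave differently.

**Theorem 3.** *Fix $N\ge6$, $M$, $\gamma$ and $s$. Lebesgue-almost every $(P_0,r)$ is generic and has $\rho^*>0$. The same holds within the class of rewards that do not depend on the next state.*

*Moreover, for each neighborhood of such a $P_0$ and all sufficiently small $\rho>0$, the bound $\alpha+o(1)$ applies even to detectors that control false alarms only on that neighborhood.*

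Knowing the plant to a fixed precision therefore does not remove the threshold.

### B. Detection with High Confidence

Let $N^*$ be the smallest number of states of a decoy.

**Theorem 4.** *For a fixed generic MDP, as $\rho\to\infty$,*

$$1-\beta^*(\rho)=\Theta\big(\rho^{-MN^*/2}\big).$$

*Algorithm 2 with $A=\Sigma^{-1}$, which uses neither $P_0$ nor $\rho$, attains this order. If $r_e(y)$ does not depend on $y$, then $N^*=2$. For general rewards, every value $N^*\in\{2,\dots,N\}$ occurs.*

With rewards of the form $r(x,u)$, a miss probability $\delta$ thus requires $t_a/t_b=\Theta(\delta^{-1/M})$. The adversary must match only $2M$ of the $NM$ table entries. The next-state rewards introduced in [1] can force it to match all of them.

### C. Two Tables Remove the Threshold

Suppose the agent splits its samples in half and keeps two independently trained tables $\hat Q^1,\hat Q^2$. Their difference is a sample of the agent's own error, which the adversary cannot alter.

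After Steps 1–2 of Algorithm 2, let $e$ be the first pair in $S\times\mathcal U$, and compute

$$T=\frac{\sqrt{t_a}}2\Big(\big|\hat Q^1_e+\hat Q^2_e-2Q(K)_e\big|-\cot\frac{\pi\alpha}{2}\,\big|\hat Q^1_e-\hat Q^2_e\big|\Big).$$

Declare a breach if $T$ exceeds its $(1-\alpha)$-quantile for tables trained on $K$.

**Theorem 5.** *Let $\kappa=\min_e\sigma_e^2(P_0)/(s^2+\sigma_e^2(P_0))$. This test has level $\alpha$. Uniformly over all attacks, its detection probability is at least*

$$\frac2\pi\arctan\Big(\sqrt{1+\kappa\rho}\,\tan\frac{\pi\alpha}2\Big)-o(1).$$

The limit exceeds $\alpha$ for every $\rho>0$ and tends to $1$ as $\rho\to\infty$. The average of the two tables satisfies (L1)–(L3), so merging them brings the threshold back.

## VI. The Random Walk Example

We extend the MDP simulated in [1] from $L=5$ to general $L$. The states are $\{-L,\dots,L\}$, the actions are $\{-1,0,1\}$, and the reward in state $x$ is $L-|x|$. The next state is $x+u+\xi$, clipped to $[-L,L]$. The noise $\xi$ takes the values $-2,\dots,2$ with probabilities $0.05,\,0.15,\,0.6,\,0.15,\,0.05$.

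**Theorem 6.** *There are constants $c,C>0$, depending only on $\gamma$ and $s$, such that the following hold for all large $L$.*

1. *If $\rho\le cL$, a two-state decoy holds every level-$\alpha$ detector to detection probability $\alpha+o(1)$.*
2. *The threshold satisfies $cL\le\rho^*\le CL$.*
3. *The constant in Theorem 5 satisfies $\kappa\ge c$.*

An agent with one table needs $\Theta(N)$ times the adversary's data to beat random alarms. With two tables, a constant multiple achieves any prescribed detection probability below one. In particular, for a single table, the constant implied in the learning-time law of [1] cannot be independent of $N$, whichever detector is used.

## VII. Conclusion

A Q-function specifies the means of the TD errors but not their variances. A MITM adversary can use this freedom to make its own error look like the agent's. We have computed the resulting detection probability and the ratio of learning times below which detection is impossible. A model-free agent that is meant to detect attacks should keep a record of its own uncertainty from the trusted training phase.

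## VIII. Future Work

Our results concern a fixed MDP, Gaussian reward noise, and equally many samples from every pair. Training along one trajectory would also let a decoy misrepresent how often each pair was visited. It remains open whether one detector, with no dependence on $P_0$, can beat random alarms whenever $\rho>\rho^*$.

## Appendix A. Gaussian Approximations

### A. Proof of Lemma 1

Let $\hat K$ be the empirical model and $\bar w_e$ the mean reward noise at $e$. The table solves $\hat k_ef_e^{\hat Q}+\bar w_e=0$. On a closed set these equations involve only data from that set, which gives (L1).

Train on $K_t$, and put $q_t=Q(K_t)$ and $\xi_e=\hat k_ef_e^{q_t}$. Contraction gives $\|\hat Q-q_t\|_\infty\le\|\xi+\bar w\|_\infty/(1-\gamma)$. The entries of $\xi+\bar w$ are centered with variance $O(1/t)$, uniformly in $K_t$. This gives (L2).

For (L3), let $\Pi$ be the greedy policy of the regular limit $K$. Put $\hat G=I-\gamma\hat K\Pi$ and $Q'=q_t+\hat G^{-1}(\xi+\bar w)$. With probability tending to one, $\Pi$ is greedy for both $q_t$ and $Q'$. In that case $Q'$ solves the empirical equations, so $Q'=\hat Q$.

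Given $\hat K$, the vector $\sqrt t(Q'-q_t)$ has law $\mathcal N(\hat G^{-1}\sqrt t\,\xi,\ s^2\hat G^{-1}\hat G^{-T})$. Its density at a fixed point is a bounded continuous function of $(\hat G,\sqrt t\,\xi)$. We have $\hat G\to G(K)$ in probability and $\sqrt t\,\xi\Rightarrow\mathcal N(0,\operatorname{diag}\sigma_e^2(K))$. The unconditional density therefore converges pointwise to that of $\mathcal N(0,\Sigma(K))$. Scheffé's lemma gives convergence in TV. ∎

The last step also proves a fact used below: adding an independent nondegenerate Gaussian upgrades weak convergence to convergence in TV.

### B. Two Properties of the Prior

**Lemma 2.** *Let $\theta=Q(P)$ and $B=Q(\hat P)$.*

*(a) If $(X,Z)$ has a fixed law and is independent of $\theta$, the TV distance between $(\theta+X/\sqrt{t_a},Z)$ and $(\theta,Z)$ tends to zero.*

*(b) Given the adversary's data, the law of $\sqrt{t_a}(\theta-B)$ converges weakly to $\mathcal N(0,\rho\Gamma_0)$, and that of $\sqrt{t_a}(\hat Q-B)$ converges in TV to $\mathcal N(0,\Omega)$. Both convergences hold in probability.*

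*Proof.* (a) By (1), $Q$ is smooth near $P_0$, and its derivative there is $\Delta\mapsto G(P_0)^{-1}(\Delta_ef_e)_e$. Each $f_e$ is nonconstant on the support of $p_e$, so the derivative is onto.

Complete $Q$ by linear coordinates to a local diffeomorphism $\Psi$. The maps $u\mapsto(\Psi(P_0+hu)-\Psi(P_0))/h$ converge locally in $C^1$ to an invertible linear map. By change of variables and Scheffé's lemma, $(\theta-q)/h$ converges in TV to a law with a density. On this scale the shift is $X/(h\sqrt{t_a})\to0$. Condition on $(X,Z)$ and use the continuity of translation in $L^1$.

(b) On the rescaled ball, the posterior density of $z=\sqrt{t_b}(P-\hat P)$ is proportional to

$$\exp\Big(-t_b\sum_e \mathrm{KL}\big(\hat p_e\,\big\|\,\hat p_e+z_e/\sqrt{t_b}\big)\Big).$$

With probability tending to one, $\hat P$ lies in the ball at distance at least $h^{1/2}t_b^{-1/4}$ from its boundary. Along any such sequence of data, the rescaled balls exhaust the space. The displayed function converges pointwise to $\exp(-\frac12\sum_{e,y}z_e(y)^2/p_e(y))$, where the sum runs over the support of $P_0$. By Pinsker's inequality it is at most $\exp(-\|z\|_2^2/2)$.

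Hence the rows $z_e$ converge to independent centered Gaussians with covariances $\operatorname{diag}(p_e)-p_e^Tp_e$. Equation (1) gives the first claim.

Given $P$, the vector $\sqrt{t_a}(\hat Q-\theta)$ is independent of the adversary's data. By (L3) it is within $o(1)$ of $\mathcal N(0,\Sigma_0)$ in TV, uniformly over the ball. Adding it gives the second claim. ∎

## Appendix B. Optimality of the Algorithms

### A. Proof of Theorem 1

Fix $\eta>0$. We compare the attack with a mixture of attack-free plants. In both experiments the trajectory is generated by $K[\tilde q]$, for some random $\tilde q$, from the same initial state. The conditional probability of an alarm is therefore the same function of $(\hat Q,\tilde q)$ in both. Equivalently, it is the same function of $(\hat Q,Z)$, where $Z=\sqrt{t_a}(\hat Q_S-\tilde q)$.

*Under attack.* Put $X=\sqrt{t_a}(\hat Q-\theta)$ and $Y=\sqrt{t_a}(\tilde q-\theta_S)$. These are independent given $P$. By (L3), $X\to\mathcal N(0,\Sigma_0)$ in TV. By (1), the central limit theorem, and $\Xi\succ0$, we have $Y\to\mathcal N(0,\rho(\Gamma_0)_S+\Xi)$ in TV. Both limits hold along every sequence $P\to P_0$, hence uniformly over the ball.

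Since $(\hat Q,Z)=(\theta+X/\sqrt{t_a},\,X_S-Y)$, Lemma 2(a) shows that its law is within $o(1)$ in TV of

$$\operatorname{Law}(\theta)\otimes\mathcal N(0,\Omega_S+\Xi). \tag{4}$$

*Without attack.* Extend $K$ to a model $\bar K$ on $\mathcal X$ by using the rows of $P_0$ outside $S$. This is a strict decoy under which $S$ is closed. For rows in $S\times\mathcal U$, keep the same states $y^\pm$.

Draw $\theta$ with the same law as above, and let the true plant be $\bar K[\theta]$. Its Q-function is $\theta$ and its restriction to $S$ is $K[\theta_S]$, so here $\tilde q=\theta_S$. By (L3), $\sqrt{t_a}(\hat Q-\theta)\to\mathcal N(0,\Sigma(\bar K))$ in TV, uniformly in $\theta$. Because $S$ is closed, $\Sigma(\bar K)_S=\Sigma(K)$. By Lemma 2(a), the law of $(\hat Q,Z)$ is within $o(1)$ of

$$\operatorname{Law}(\theta)\otimes\mathcal N(0,\Sigma(K)). \tag{5}$$

The detector has level $\alpha$ for every $\bar K[\theta]$, so it has level $\alpha+o(1)$ under (5). The common first factor in (4) and (5) acts only as randomization. After whitening, the second factors have covariances $I$ and $\Lambda+(I-\Lambda)_++\eta I$. The latter has eigenvalues $\max\{\lambda_i,1\}+\eta$.

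The optimal power is continuous in the level and in these eigenvalues, and none of the error terms depends on the detector. Letting $\eta\to0$ slowly completes the proof. ∎

### B. Proof of Theorem 2

First consider Algorithm 2 with any weights $A(K)$ that are continuous at decoys and have eigenvalues in a fixed compact subset of $(0,\infty)$.

*Level.* Without an attack, the trajectory is independent of $\hat Q$. Almost surely, $S$ is closed and $K$ is the restriction of the plant to $S$. By (L1), the conditional law of $Z$ is $\mathcal L_{t_a}(K)$. The test therefore has level $\alpha$.

*Power.* For a decoy $K$, let $\beta_A(K)$ be the power against $\mathcal N(0,\Omega_S)$ of the level-$\alpha$ test of $\mathcal N(0,\Sigma(K))$ that rejects for large $z^TA(K)z$. We claim that, uniformly over attacks,

$$\Pr[\text{detection}]\ge\min_{K\in\mathcal D}\beta_A(K)-o(1). \tag{6}$$

Condition on the adversary's data and the trajectory, and suppose that Step 2 is passed. This fixes $S$, $K$ and $B$. The actions do not depend on $\hat Q$, so its conditional law is the one in Lemma 2(b). Up to a TV error that does not depend on the attack and vanishes in probability,

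$$Z=X+m,\qquad X\sim\mathcal N(0,\Omega_S),\qquad m=\sqrt{t_a}(B_S-Q(K)).$$

Also $B\to q$ in probability. It thus suffices to bound the probability of accepting $X+m$ along arbitrary deterministic sequences $B_t\to q$ and $K_t$. By compactness, we may assume that $S$ is fixed and $K_t\to K$.

If $K$ is not a decoy, then $\|m\|\to\infty$. The quantiles are bounded by (L2), so the acceptance probability tends to zero.

If $K$ is a decoy, the quantiles converge to the Gaussian quantile by (L3). Anderson's inequality [13] states that $\Pr[X+m\in C]\le\Pr[X\in C]$ for a centered Gaussian $X$ and a symmetric convex set $C$. The acceptance probability is therefore at most $1-\beta_A(K)+o(1)$. This proves (6).

*Choice of weights.* If $\beta^*(\rho)=\alpha$, random alarms suffice. Otherwise take

$$A_\eta(K)=\Sigma(K)^{-1/2}\big(I-\Lambda(K)^{-1}\big)_+\Sigma(K)^{-1/2}+\eta I .$$

In this case $A_0(K)\ne0$ for every decoy. The Gaussian quadratic forms then have continuous distribution functions that increase strictly on $(0,\infty)$. Hence $\beta_{A_\eta}(K)$ is jointly continuous on the compact set $[0,1]\times\mathcal D$. By (2), it equals $\beta(K)$ at $\eta=0$. Apply (6) and let $\eta\to0$ slowly. ∎

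## Appendix C. Cost-Tradeoff Analysis

### A. Proof of Theorem 3

We may assume that $P_0$ has positive entries. For fixed $P_0$, the map $r\mapsto(q,f)$ is a piecewise linear bijection onto the pairs satisfying $p_ef_e=0$ for all $e$. For rewards independent of $y$, the map $r\mapsto q$ is a piecewise linear bijection, and $f_e=\gamma(v-p_ev)$. In both classes, almost every MDP is therefore generic, with each $f_e$ taking $N$ distinct values.

*Step 1: Perturbation.* Let $\Delta$ satisfy $\Delta_e\mathbf 1=\Delta_ef_e=0$ for all $e$. For small $\epsilon$, the matrix $P_0+\epsilon\Delta$ is a strict decoy. Evaluate $G,D,\Pi$ at $P_0$ and put $R=(I-\gamma\Pi P_0)^{-1}$, so that $\Pi G^{-1}=R\Pi$. Differentiation gives

$$\Sigma(P_0+\epsilon\Delta)=\Sigma_0+\epsilon\,G^{-1}F(\Delta)G^{-T}+O(\epsilon^2),$$

$$F(\Delta)=\operatorname{diag}(\Delta_ef_e^2)+\gamma\Delta R\Pi D+\gamma(\Delta R\Pi D)^T .$$

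If some $F(\Delta)\succ0$, then decoys arbitrarily close to $P_0$ satisfy $\Sigma(K)\succ\Sigma_0$, so $\rho^*>0$. The proof of Theorem 1 uses the false alarm bound only at plants converging to this $K$. The last assertion of the theorem then follows as well.

*Step 2: Duality.* Suppose that no $F(\Delta)$ is positive definite. The range of $F$ is a linear space. By separation, some nonzero $W\succeq0$ is orthogonal to it. The rows of $\Delta$ vary independently, so for every $e$,

$$W_{ee}f_e^2+2\gamma\,(R\Pi DW)_{\cdot e}\in\operatorname{span}\{\mathbf 1,f_e\}. \tag{7}$$

Let $\pi$ be the optimal policy, and abbreviate the pair $(x,\pi(x))$ by $x$. With $Y=\Pi W\Pi^T$ and $D_\pi=\Pi D\Pi^T$, condition (7) gives scalars $a_x,b_x$ such that

$$Y_{xx}f_x^2+2\gamma\,(RD_\pi Y)_{\cdot x}=a_x\mathbf 1+b_xf_x\qquad(x\in\mathcal X). \tag{8}$$

Suppose that (8) forces the symmetric matrix $Y$ to vanish. Then $\Pi W=0$, because $W\succeq0$. Since $\Pi D=D_\pi\Pi$, condition (7) becomes $W_{ee}f_e^2\in\operatorname{span}\{\mathbf 1,f_e\}$. As $f_e$ takes at least three values, $W_{ee}=0$ for all $e$. Thus $W=0$, a contradiction.

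It remains to show that, for almost every MDP, the linear system (8) in $(Y,a,b)$ has only the zero solution. For each of the finitely many policies $\pi$, define the system using the value function of $\pi$. Its maximal minors are rational functions of $(P_0,r)$. It therefore suffices to find one instance with only the zero solution. An instance whose rewards are independent of $y$ serves both classes.

*Step 3: An instance.* Fix a vector $v$ with distinct entries. For any positive rows $p_x$, the rewards $r_x=v_x-\gamma p_xv$ make $v$ the value function of $\pi$, and $f_x=\gamma(v-p_xv)$.

By (8), column $x$ of $RD_\pi Y$ is a combination of $\mathbf 1,v,v^2$ in which $v^2$ has coefficient $-\gamma Y_{xx}/2$. So the range of $Y$ lies in that of the rank-three matrix

$$U=D_\pi^{-1}R^{-1}[\,\mathbf 1\ \ v\ \ v^2\,].$$

By symmetry, $Y=UHU^T$ for a symmetric $3\times3$ matrix $H$, and $(HU^T)_{3x}=-\gamma Y_{xx}/2$.

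Put $\bar\gamma=1-\gamma$. Row $x$ of $U$ is $z^T/D_x$, where

$$z=(\bar\gamma,\mu,\nu)^T,\qquad \mu=v_x-\gamma p_xv,\qquad \nu=v_x^2-\gamma p_xv^2,$$

$$D_x=s^2-\bar\gamma v_x^2+2v_x\mu-\mu^2-\gamma\nu .$$

The condition on column $x$ becomes

$$\gamma\,z^THz+2D_x\,(Hz)_3=0. \tag{9}$$

Each choice of $p_x$ thus gives a linear functional on the six-dimensional space of matrices $H$. Let $\mathcal F_x$ be the set of these functionals.

As $p_x$ varies, $(\mu,\nu)$ covers an open set. So if all of $\mathcal F_x$ annihilates $H$, then (9) is a polynomial identity in $(\mu,\nu)$. The coefficients of $\mu^3$ and $\mu^2\nu$ give $H_{23}=H_{33}=0$. Those of $\mu^2$, $\mu$ and $1$ then give

$$\gamma H_{22}=2\bar\gamma H_{13},\qquad \gamma H_{12}=-2v_xH_{13},\qquad \gamma\bar\gamma H_{11}=-2(s^2-\bar\gamma v_x^2)H_{13}.$$

Thus $H_{13}$ determines $H$, and $\mathcal F_x$ spans at least five dimensions. Since the $v_x$ are distinct, the middle equation shows that any two of these sets together span all six.

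Rado's theorem [14] states that finitely many sets of vectors have linearly independent representatives if any $j$ of them span at least $j$ dimensions, for every $j$. Applied to six of the $\mathcal F_x$, it gives six rows $p_x$ for which (9) forces $H=0$. Choose any remaining rows to be positive. Then (8) forces $Y=0$, and hence $a=b=0$. ∎

### B. Proof of Theorem 4

Since $\Gamma_0\succ0$, all eigenvalues of $\Lambda(K)$ are $\Theta(\rho)$, uniformly over decoys. For large $\rho$, the weights $1-\lambda_i^{-1}$ in (2) lie in $[1/2,1]$. In whitened coordinates, the acceptance region then lies between two fixed centered balls. On these balls the alternative density is $\Theta(\rho^{-M|S|/2})$. Hence $1-\beta(K)=\Theta(\rho^{-M|S|/2})$, and maximizing over $K$ gives the first claim.

For $A=\Sigma^{-1}$, the Gaussian acceptance region is itself a fixed ball. The second claim follows from (6).

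Genericity excludes one-state decoys. If rewards do not depend on $y$, then $f_e=\gamma(v-p_ev)$ is positive at a maximizer of $v$ and negative at a minimizer. These two states support a decoy, so $N^*=2$.

Finally, fix a set $C$ of $j\ge2$ states. Let $\phi$ permute $C$ cyclically and map all other states into $C$. Take any positive $P_0$ and any table $q$ without ties. For $e=(x,u)$, set

$$f_e(y)=\mathbf 1\{y=\phi(x)\}-p_e(\phi(x)),\qquad r_e(y)=f_e(y)-\gamma v(y)+q(e).$$

This MDP is generic and has Q-function $q$. Since $f_e$ is positive only at $\phi(x)$, the state set of any decoy is invariant under $\phi$, and so contains $C$. Each $f_e$ takes both signs on $C$, so $C$ supports a decoy. Thus $N^*=j$. ∎

### C. Proof of Theorem 5

The level is verified as in Theorem 2. Consider the half-sum of the tables, suitably centered, and their half-difference, both multiplied by $\sqrt{t_a}$.

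For tables trained on $K_t\to K$ with $K$ regular, these converge to independent $\mathcal N(0,\Sigma(K))$ vectors. The ratio of their $e$-th entries tends to a standard Cauchy variable $\mathcal C$. Since $\Pr[|\mathcal C|>\cot(\pi\alpha/2)]=\alpha$, the quantile of $T$ tends to zero. For arbitrary $K_t$, it is bounded by (L2).

Under attack, condition as in the proof of (6). By Lemma 2(b) and (L3), the two vectors, restricted to $S$, are within $o(1)$ in TV of independent $\mathcal N(m,\Omega_S)$ and $\mathcal N(0,(\Sigma_0)_S)$ vectors. If $K_t$ converges to a model that is not a decoy, then $\|m\|\to\infty$, but $m_e$ need not diverge. There are two cases.

If $|m_e|\to\infty$, detection has probability tending to one. If the quantile tends to zero, Anderson's inequality bounds the limiting detection probability below by

$$\Pr\Big[|\mathcal C|\sqrt{\Omega_{ee}/(\Sigma_0)_{ee}}>\cot\frac{\pi\alpha}2\Big].$$

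Since $\Gamma_0\succeq\kappa\Sigma_0$, the variance ratio is at least $1+\kappa\rho$, which gives the stated bound.

These cases leave out only irregular limits $K$ whose Q-function agrees with $q$ at $e$. To cover them, we include one safeguard in the definition of the test: set $T=+\infty$ whenever $\|\hat Q^1_S-Q(K)\|_\infty>t_a^{-1/4}$, and take the quantile of this modified statistic. The level is still at most $\alpha$. By (L2), the modification has vanishing probability for tables trained on $K$, uniformly in $K$. The statements above about quantiles therefore continue to hold for large $t_a$.

With this safeguard, every limit that is not a decoy is detected with probability tending to one. Every decoy is regular, so the Cauchy bound applies to it. ∎

### D. Proof of Theorem 6

Let $J=(1-\gamma)^{-1}$ and $L\ge2$.

*Shape of the value function.* Let $v$ be even, extended to $\mathbb Z$ by clipping, with $d_j=v(j)-v(j+1)\in[0,J]$ for $j\ge0$. Then $g(y)=\mathbb E\,v(y+\xi)$ is even, and for $y\ge0$,

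$$g(y)-g(y+1)=\sum_{j\ge0}d_j\big(\Pr[\xi=j-y]-\Pr[\xi=j+1+y]\big)\in[0,J],$$

because the brackets are nonnegative and sum to at most one. The Bellman update is therefore $L-|x|+\gamma g((|x|-1)_+)$. It is even, and its decrements on $\{0,\dots,L\}$ lie in $[1,1+\gamma J]=[1,J]$.

By value iteration, the optimal $v$ is even and has $d_j\in[1,J]$ for $0\le j<L$. The term $j=y$ shows that $g(y)>g(y+1)$ for $0\le y<L$. Hence $P_0$ is regular.

Each row $p_e$ gives probability at least $1/20$ to each of two states with different absolute values. Its support has diameter at most $4$. Therefore

$$\frac{\gamma^2}{400}\le\sigma_e^2(P_0)\le4J^2,\qquad v(0)-p_ev\ge\frac1{20},\qquad p_ev-v(L)\ge\frac1{20}.$$

This proves part 3.

*Lower bound.* The set $S=\{0,L\}$ supports a strict decoy $K$. Since $v(0)-v(L)\ge L$,

$$\sigma_e^2(K)=\gamma^2\,(v(0)-p_ev)(p_ev-v(L))\ge\gamma^2L/40 .$$

The matrix $G(K)$ is $6\times6$, so $\|G(K)\|_2^2\le24$ and $\Sigma(K)\succeq(\gamma^2L/960)I$.

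Each diagonal entry of $\Sigma_0$ and $\Gamma_0$ is at most $J^2(s^2+4J^2)$. Hence $\Omega_S\preceq6(1+\rho)J^2(s^2+4J^2)I$. For a small constant $c$ and large $L$, it follows that $\Omega_S\preceq\Sigma(K)$ whenever $\rho\le cL$. Thus $\rho^*\ge cL$, and Theorem 1 gives part 1.

*Upper bound.* Let $K$ be any decoy on any $S$. Let $x$ maximize $v$ on $S$, and fix $e=(x,u)$. On $S$ we have $0\le v(x)-v\le JL$. The true walk moves at most three steps, so $k_e(v(x)-v)=v(x)-p_ev\le3J$. Therefore $\sigma_e^2(K)\le3J^2L$.

Let $a$ be row $e$ of $G(K)$. Then $\|a\|_2\ge1-\gamma$ and

$$a\,\Sigma(K)\,a^T=s^2+\sigma_e^2(K)\le s^2+3J^2L .$$

Each state is reachable from at most $21$ pairs under $P_0$. Hence $\|G(P_0)\|_2^2\le\|G(P_0)\|_1\|G(P_0)\|_\infty\le44$, and $\Gamma_0\succeq(\gamma^2/17600)I$. The constraint in (3) now implies

$$\rho\,\frac{\gamma^2(1-\gamma)^2}{17600}\le s^2+3J^2L .$$

Thus $\rho^*\le CL$. ∎
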